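# Oblique Cuts Remove the Exponential Loss of Bisection in the Method of Nonuniform Coverings

Claude

*Autonomous unpublished manuscript*

Evtushenko's method of nonuniform coverings [1] certifies a record point by covering the search region with sets on which minorants exclude any noticeably better feasible point. Evtushenko and Posypkin [2] formulated it for problems with constraints and integer variables. Their optimality theorems admit any covering. Their algorithm BISECT, which follows [3], halves boxes until each box fits in a covering ball.

Splitting is convenient because the uncovered region is always a list of nonoverlapping convex pieces. However, a box occupies at most the fraction $1/\beta_n$ of a Euclidean ball containing it. Here $v_n$ is the volume of the unit ball in $\mathbb R^n$ and

$$\beta_n=v_n(n/4)^{n/2}\sim\frac{(\pi e/2)^{n/2}}{\sqrt{\pi n}},\qquad \sqrt{\pi e/2}=2.066\ldots$$

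The thinnest ball coverings, on which worst-case optimal search is based [4], have density $O(n\ln n)$ [5], but they are not constructed by splitting. The question is whether every method that splits by hyperplanes must lose an exponential factor.

This paper shows that the loss can be avoided by changing the cuts. The norm is Euclidean throughout, and there are three main results.

- Successive hyperplane cuts attain density $O(n^5\ln n)$, although in the plane they cannot improve on squares.
- If the pieces have at most $M$ facets, the least density is $e^{o(n)}$ exactly when $M/n\to\infty$.
- For large $n$, there is a randomized splitting rule with polynomial work per step that is efficient on all scales at once. Suppose that the objective is $C^1$ and its global minimizers are strictly feasible. As the tolerance tends to zero, the resulting algorithm is, in expectation, within a factor $e^{o(n)}$ of the smallest covering by Lipschitz minorants. Every such covering by boxes needs $\beta_ne^{-o(n)}$ times as many sets as this algorithm needs evaluations. A bound for general constrained Lipschitz problems is also proved.

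Integral estimates for the number of evaluations were obtained in [6] for one variable and in [7, 8] for several. The latter hold up to factors depending on the dimension, which are the subject here. Successive hyperplane cuts were studied for the inradius, width and diameter in [9, 10]. We know of no earlier construction of this kind with subexponential density. Our cuts resemble Tuy's concavity cuts [11]. Other borrowed ideas are credited where they are used.

Consider the problem

$$f_*=\min_{x\in X}f(x),\qquad X=\{x\in\mathbb R^n:\phi(x)\le0\}\ne\emptyset, \tag{1}$$

where $\phi$ is the maximum of the constraint functions. The functions $f$ and $\phi$ are Lipschitz on $\mathbb R^n$ with known constants $\ell_1$ and $\ell_2$. Let $\epsilon,\delta>0$, and let the set $X^\delta=\{\phi\le\delta\}$ lie in a given box $P$. As in [2], a point $x\in X^\delta$ with $f(x)\le f_*+\epsilon$ is called $\epsilon,\delta$-optimal. Put $\rho_*=\min\{\epsilon/\ell_1,\delta/\ell_2\}$, and write $B(c,\rho)$ for a closed ball.

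A *covering at level* $\lambda$ is a finite family of measurable sets $S_i$ covering $P$, together with points $x_i$, such that

$$S_i\subseteq B\left(x_i,\ \max\left\{\frac{f(x_i)-\lambda}{\ell_1},\frac{\phi(x_i)}{\ell_2}\right\}\right). \tag{2}$$

BISECT ends with a covering by boxes at level $f_r-\epsilon$, where $f_r$ is its record value.

Let $C$ be a convex body and $a$ an affine function. To *cut off* $\{a\ge h\}$ is to replace $C$ by the piece $C\cap\{a\ge h\}$ and by the *remainder*, which is the closure of $C\cap\{a<h\}$. Sets with empty interior are dropped, which does not change the union. A *cut partition* is the result of finitely many such operations.

We use the standard estimates

$$\sqrt{\frac n{2\pi}}\le\frac{v_{n-1}}{v_n}\le\sqrt n,\qquad \frac{(2\pi e)^{n/2}}{3\sqrt n}\le v_nn^{n/2}\le(2\pi e)^{n/2}. \tag{3}$$

The first theorem turns any covering by balls into a cut partition.

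**Theorem 1.** *Let $Q\subseteq B(z,R)$ be a polytope with $\nu$ facets, and let a set $Y\subseteq Q$ be covered by balls $B(c_i,\rho_i)$, $i=1,\dots,N$. Given $\Delta>0$, put $T=\lfloor R^2/\Delta\rfloor+1$ and $B_i'=B(c_i,(\rho_i^2+\Delta)^{1/2})$.*

*Then $Q$ has a cut partition into at most $NT$ pieces and, possibly, one further piece that misses $Y$. The part of $Y$ in each piece lies in one ball $B_i'$. If $Y=Q$, that piece has at most $\nu+\nu_i+1$ facets, where $\nu_i$ is the number of balls $B_j'$ meeting $B_i'$.*

**Proof.** The functions

$$a_i(x)=\rho_i^2-\|x-c_i\|^2+\|x-z\|^2$$

are affine, and $\|x-z\|^2\le\max_i a_i(x)$ on $Y$. Put $h_t=R^2-t\Delta$. In round $t=1,\dots,T$, cut off $\{a_1\ge h_t\},\dots,\{a_N\ge h_t\}$ in turn from the current remainder.

At the start of round $t$, every point of $Y$ in the remainder satisfies $\|x-z\|^2\le h_{t-1}$. For $t=1$ this is the assumption on $Q$. For $t>1$ it holds because all $a_i\le h_{t-1}$ on the remainder. If such a point also satisfies $a_j(x)\ge h_t$, then

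$$\|x-c_j\|^2\le\rho_j^2+h_{t-1}-h_t=\rho_j^2+\Delta. \tag{4}$$

This proves the containment. The last remainder misses $Y$, since $h_T<0$.

Now let $Y=Q$. The piece cut off by $a_i\ge h_t$ is described by that inequality, by those of $Q$, and, for each $j$, by at most one inequality $a_j\le h$ with $h\ge h_t$. If the latter is tight at a point of the piece, then (4) places that point in $B_i'\cap B_j'$. This gives the facet count. ∎

The set $Y$ is arbitrary, so it may carry integer-valuedness conditions. The balls may also come from the second-order minorant of [2] with a negative curvature bound.

Suppose that a box $Q$ has a cut partition into $N$ pieces, each lying in a ball of radius $\rho$. The *density* of the partition is $Nv_n\rho^n/\operatorname{vol}Q$. Let $\Theta(n,M)$ be the infimum of the densities, over all boxes and radii, when the pieces have at most $M$ facets. Put $\Theta(n)=\Theta(n,\infty)$.

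Tiling $P$ with small copies of $Q$ shows that $(\Theta(n)+o(1))\operatorname{vol}P/(v_n\rho^n)$ pieces suffice for $P$ as $\rho\to0$. For partitions into boxes, the least density is $\beta_n$, because the largest box in a ball is a cube.

To bound $\Theta(n,M)$ from below, we need the following lemma. Its proof uses Rogers' dissection by nearest points of faces [12].

**Lemma 1.** *Let $k\ge3$. A polytope $D\subseteq B(0,1)\subset\mathbb R^n$ with at most $ne^k$ facets has volume at most $5e^{-n/(40k)}v_n$.*

**Proof.** Put $J=\lfloor n/(10k)\rfloor$. The claim is trivial for $J=0$, so assume that $J\ge1$. Then $n\ge30$.

Let $p_F$ be the point of a face $F$ nearest to the origin. Then

$$\|y-p_F\|^2\le\|y\|^2-\|p_F\|^2\qquad(y\in F). \tag{5}$$

Each face $F$ of positive dimension is the nonoverlapping union of the pyramids with apex $p_F$ over its facets. Applying this $J$ times dissects $D$ into sets

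$$S=\operatorname{conv}(p_0,\dots,p_{J-1},F_J),\qquad p_j=p_{F_j}.$$

They are indexed by the chains $D=F_0\supset F_1\supset\dots\supset F_J$ in which each face is a facet of the preceding one. There are at most $(ne^k)^J$ chains. Moreover,

$$\operatorname{vol}S=\frac{(n-J)!}{n!}\,d_1\cdots d_J\operatorname{vol}_{n-J}F_J,$$

where $d_j=\operatorname{dist}(p_{j-1},\operatorname{aff}F_j)\le\|p_j-p_{j-1}\|$. By (5), the norms $\|p_j\|$ do not decrease and $\sum d_j^2\le1$, so $d_1\cdots d_J\le J^{-J/2}$. Also by (5), $F_J$ lies in a ball of radius $(1-\|p_J\|^2)^{1/2}$.

First take the chains with $\|p_J\|^2\ge1/2$. By (3) and the bound $(n-J)!/n!\le(2/n)^J$, their sets have total volume at most

$$\left(2e^k\sqrt{2n/J}\right)^J2^{-n/2}v_n\le e^{n/5}2^{-n/2}v_n\le e^{-n/7}v_n.$$

Here we used that the first factor increases with $J$ for $J\le n$, and that $\ln(2\sqrt{20k})\le k$.

Let $A$ be the union of the other sets $S$ of positive volume. A uniform random point of such a set has the form

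$$x=wp+(1-w)y,\qquad p\in\operatorname{conv}(p_0,\dots,p_{J-1}),\quad y\in F_J.$$

The weight $w$ has density proportional to $w^{J-1}(1-w)^{n-J}$, so its mean is $J/(n+1)$. Since $\|p\|\le2^{-1/2}$, we have $\ln\|x\|\le-0.29w$. Hence the mean of $n\ln\|x\|$ over $A$ is at most $-J/4$.

Among sets of volume $\operatorname{vol}A$, this mean is least for the centered ball, where it equals $\ln(\operatorname{vol}A/v_n)-1$. Thus $\operatorname{vol}A\le e^{1-J/4}v_n$. Adding the two bounds and using $J\ge n/(10k)-1$ proves the lemma. ∎

**Theorem 2.** *The following assertions hold.*

*1. $\Theta(2)=\beta_2=\pi/2$.*

*2. For $n\ge3$,*

$$\Theta(n)\le5(n^4+1)(n\ln n+n\ln\ln n+5n). \tag{6}$$

*3. There is an absolute constant $k_0$ such that, for $k_0\le k\le n$,*

$$\frac n{40k}-\ln5\ \le\ \ln\Theta(n,ne^k)\ \le\ \frac{22\,n\ln k}{k}. \tag{7}$$

*In particular, $\ln\Theta(n,M_n)=o(n)$ if and only if $M_n/n\to\infty$.*

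**Proof.** 1. A cut adds at most four to the total number of vertices, so $N$ pieces have at most $4N$ vertices. A $t$-gon in a disc of radius $\rho$ has area at most $\rho^2(t/2)\sin(2\pi/t)$. This function is increasing and concave for $t\ge3$. By Jensen's inequality, the total area is at most $2N\rho^2$. Squares give equality.

2. By Rogers' theorem [5], $\mathbb R^n$ has a covering by unit balls of density at most $\vartheta=n\ln n+n\ln\ln n+5n$. Let $Q$ be a cube of side $2n$. Averaging over translations gives a covering of $Q$ by at most

$$\vartheta(2n+2)^n/v_n\le e\vartheta\operatorname{vol}Q/v_n$$

balls. Apply Theorem 1 with $Y=Q$, $R^2=n^3$ and $\Delta=1/n$. Then $T=n^4+1$, and the enlarged radius $\rho$ satisfies $\rho^n\le e^{1/2}$. Since $e^{3/2}<5$, we obtain (6).

3. The lower bound follows from Lemma 1. For the upper bound, we use a consequence of the Erdős–Rogers theorem [13]: for all large $b$, the space $\mathbb R^b$ has a covering by unit balls in which no point is covered more than $b^2$ times.

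Comparing volumes, we find that at most $b^2(2b+4)^b/v_b$ of these balls meet a cube of side $2b$. Likewise, at most $b^2(3.1)^b$ centers lie within distance $2.1$ of a given center. For large $b$, Theorem 1 with $\Delta=1/b$ therefore gives a cut partition of density at most $14b^6$ whose pieces have at most $4^b$ facets.

Now put $b=\lfloor k/3\rfloor$, and divide the $n$ coordinates into blocks of sizes $b_i\in[b,2b]$. In each block take the partition just described, scaled so that its radius is $\sqrt{b_i}$. The product of these partitions is a cut partition of a box. Its pieces have radius at most $\sqrt n$ and at most $n4^{2b}\le ne^k$ facets. By (3), its density is at most

$$\prod_i 3\sqrt{b_i}\cdot14b_i^6\le(2b)^{7n/b}$$

for large $b$. This proves (7). The last assertion follows because $\Theta(n,M)$ does not increase with $M$. ∎

Theorem 2 concerns a single radius known in advance. In a nonuniform covering, the radii vary and are discovered during the search, so one tree must serve every radius. We now construct such a tree.

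We first work in $\mathbb R^b$, where $b$ exceeds a sufficiently large absolute constant. Put

$$\alpha=b^{-1/6},\qquad q=(1-\alpha^2+1/b)^{1/2},\qquad T=\lfloor\alpha b/2\rfloor.$$

For a uniform random unit vector $u$, a fixed unit vector $y$, and $0\le\gamma\le2^{-1/2}$,

$$\frac{(1-\gamma^2)^{b/2}}{3\sqrt b}\le\mathsf P\{\langle u,y\rangle\ge\gamma\}\le(1-\gamma^2)^{b/2}. \tag{8}$$

The lower bound follows from (3) by comparing the cap with its base. The upper bound holds because the sector over the cap lies in $B(\gamma y,\sqrt{1-\gamma^2})$.

There is a set $U$ of unit vectors such that

$$|U|\le b^2(1-\alpha^2)^{-b/2},\qquad \max_{u\in U}\langle u,y\rangle\ge\alpha\|y\|\quad\text{for all }y. \tag{9}$$

To see this, take a $1/b$-net of the sphere with $b^{O(b)}$ points, and draw the permitted number of vectors independently. By (8), the probability that a given net point has inner product less than $\alpha+1/b$ with all of them is at most $\exp(-b^{3/2}/4)$. A union bound gives (9). Thus $U$ can be found and checked in $b^{O(b)}$ expected operations.

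The next rule splits a convex body $C\subseteq B(c,\rho)$. It uses a uniformly distributed orthogonal matrix $O$ and an independent number $\xi$ uniform on $[0,1]$. Cutting off random caps is familiar from spherical hashing [14], and random thresholds are familiar from metric partitions [15].

**CAP Rule.** Put $y=(x-c)/\rho$ and $h_t=\alpha-(t-\xi)/b$. In round $t=1,\dots,T$, take each $u\in U$ in turn and cut off $\{\langle Ou,y\rangle\ge h_t\}$ from the remainder. Give this piece the center $c+\alpha\rho\,Ou$. Give the last remainder the center $c+\alpha\rho\,Ou_0$, where $u_0$ is a fixed element of $U$. The resulting sets are the *children* of $C$.

**Lemma 2.** *The rule produces at most $K=T|U|+1\le b^3q^{-b}$ children, and each lies within distance $q\rho$ of its center. For a fixed ball of radius $\tau\rho$ with $\tau\le1/b$, the expected number of children meeting it is at most $1+4b^3\tau$.*

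**Proof.** The bound on $K$ follows from (9), since $(1-\alpha^2)^{-b/2}\le eq^{-b}$.

By (9) and $h_0\ge\alpha$, the remainder at the start of round $t$ satisfies $\alpha\|y\|\le h_{t-1}$. Hence, on the piece labelled $(t,u)$,

$$\langle Ou,y\rangle\ge h_t,\qquad \alpha\|y\|\le h_t+1/b. \tag{10}$$

Since $\|y\|\le1$, it follows that

$$\|y-\alpha Ou\|^2\le\|y\|^2-2\alpha^2\|y\|+\alpha^2+2\alpha/b\le q^2.$$

We have $\alpha/2\le h_T\le\alpha/2+2/b$. On the last remainder, therefore, $\|y\|\le0.6$ and $\|y-\alpha Ou_0\|\le q$.

Write the fixed ball as $B(y_0,\tau)$ in the coordinates $y$. Suppose that it meets the piece $(t,u)$ and also a later child. Then it has points on both sides of the cut, so

$$|\langle Ou,y_0\rangle-h_t|\le\tau. \tag{11}$$

In particular, $y_0\ne0$. By (10), (11) and $h_t\ge\alpha/2$,

$$\frac{\langle Ou,y_0\rangle}{\|y_0\|}\ge\alpha\,\frac{h_t-1/b}{h_t+2/b}\ge\alpha-\frac6b.$$

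By (8), this event has probability at most $2(1-\alpha^2)^{b/2}$ for each $u$. Given $O$, the expected number of indices $t$ satisfying (11) is at most $2b\tau$. Summing over $U$, we find that the expected number of children meeting the ball, apart from the last one, is at most $4b^3\tau$. ∎

Apply the rule recursively, starting from $B(0,1)$. Draw a new independent pair $(O,\xi)$ for each level, and use it for all pieces on that level. Let $N_j$ be the number of pieces on level $j$.

These pieces have radius at most $q^j$, so $N_j\ge q^{-jb}$. The obvious bound $N_j\le K^j$ allows an excess factor $b^{3j}$. The next theorem shows that the excess does not accumulate, because most potential pieces are empty.

**Theorem 3.** *For all sufficiently large $b$ and all $j\ge0$,*

$$\mathsf EN_j\le\exp(3b^{0.7})\,q^{-jb}. \tag{12}$$

**Proof.** Put $\eta=b^{-0.3}$ and $B=B(0,1)$. Let $s$ be the least integer for which $\tau=q^s\le b^{-5}$. Since $1-q\ge\alpha^2/4$, we have $s=O(b^{1/3}\ln b)$. Therefore

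$$(Kq^b)^s\le b^{3s}=\exp\bigl(O(b^{1/3}\ln^2b)\bigr). \tag{13}$$

Fix a ball of radius $2\tau q^j$, and apply Lemma 2 conditionally on each level in turn. The expected number of level-$j$ pieces meeting the ball is at most

$$\prod_{i<j}\left(1+8b^3\tau q^{j-i}\right)\le\exp\frac{8b^3\tau}{1-q}\le2.$$

Integrating over the center of the ball gives

$$\mathsf E\sum_{C\text{ on level }j}\operatorname{vol}(C+2\tau q^jB)\le2(1+2\tau)^bv_b\le4v_b. \tag{14}$$

Now condition on the tree down to level $j$. Take a piece $C$ on that level with center $c$, and put $C'=q^{-j}(C-c)$. It has $K^s$ potential descendants on level $j+s$, one for each sequence of labels. In the normalized coordinates, the centers along a fixed sequence are

$$Z_0=0,\qquad Z_{i+1}=Z_i+\alpha q^iu_i,$$

where the $u_i$ are independent uniform unit vectors. If the descendant exists, then

$$\|Z_i\|\le2\quad(0\le i\le s),\qquad Z_s\in C'+\tau B. \tag{15}$$

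We count the existing descendants in two groups.

*Descendants with $\|Z_s\|^2\le1-2\eta$.* Put

$$W=2\alpha\sum_{i<s}q^i\langle Z_i,u_i\rangle\,\mathbf 1\{\|Z_i\|\le2\}.$$

Under (15),

$$\|Z_s\|^2=\alpha^2\sum_{i<s}q^{2i}+W\ge1-\tau^2+W,$$

so $W\le-\eta$ in this group. A uniform unit vector satisfies $\mathsf Ee^{\langle z,u\rangle}\le e^{\|z\|^2/(2b)}$. Also, $\alpha^2\sum q^{2i}\le2$. Successive conditioning gives $\mathsf Ee^{-\zeta W}\le e^{16\zeta^2/b}$ for all $\zeta>0$, and hence

$$\mathsf P\{W\le-\eta\}\le\exp(-b^{0.4}/64).$$

By (13), the expected size of this group is at most $\frac12q^{-sb}$.

*Descendants with $\|Z_s\|^2>1-2\eta$.* Given $\|Z_s\|=z$, the point $Z_s$ is uniform on the sphere of radius $z$. Let $p$ be the fraction of this sphere lying in $C'+\tau B$. Moving that part radially outward by at most $\tau$ keeps it in $C'+2\tau B$. Thus

$$p\,v_b\,b\tau z^{b-1}\le\operatorname{vol}(C'+2\tau B).$$

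Since $\tau\ge qb^{-5}$ and $z^{b-1}\ge e^{-2\eta b}$, the expected size of this group is at most

$$K^sb^5e^{2\eta b}\operatorname{vol}(C'+2\tau B)/v_b.$$

Sum over $C$, take expectations, and use (13) and (14). The numbers $H_j=q^{jb}\,\mathsf EN_j$ satisfy

$$H_{j+s}\le\tfrac12H_j+A,\qquad A=4b^{3s+5}\exp(2b^{0.7}).$$

For $j<s$ we have $H_j\le b^{3j}\le A$. By induction, $H_j\le2A\le\exp(3b^{0.7})$ for all $j$. ∎

We return to problem (1). Choose $b\le n$, and divide the coordinates into blocks of sizes $b_i\in[b,2b]$. Each block has its own independent tree, with parameters $\alpha_i,q_i,K_i$ corresponding to dimension $b_i$.

A *node* is a product $C=\prod C_i$ of polytopes $C_i\subseteq B(c_i,\rho_i)$. Its center, radius and lower bound are

$$c=(c_i),\qquad \rho=\Bigl(\sum\rho_i^2\Bigr)^{1/2},\qquad \mu=f(c)-\ell_1\rho.$$

The center need not belong to $C$ or to $P$.

The root is $P=\prod P_i$. Let $\sigma$ be half the longest edge of $P$. At the root, put $\rho_i=2b\sigma\sqrt{b_i}$, and draw $c_i$ uniformly from the ball of radius $(2b-1)\sigma\sqrt{b_i}$ about the center of $P_i$. Then $P_i\subseteq B(c_i,\rho_i)$, and the root has radius $\rho_0=2b\sigma\sqrt n$.

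**ENTER Rule.** Evaluate $f$ and $\phi$ at the center $c$ of the node. If $\phi(c)\le\delta$ and $f(c)<f_r$, set $x_r:=c$ and $f_r:=f(c)$. If $\phi(c)\le\ell_2\rho$, add the node to the list $\mathcal L$.

**Algorithm CUT**

*Input parameters:* $P$, $\epsilon$, $\delta$, $\ell_1$, $\ell_2$, $b$, and an optional initial record in $X^\delta$ with value $f_0$. If there is none, $f_0=\infty$.

*Output parameter:* the record point $x_r$.

**Step 1.** Set $f_r=f_0$ and $\mathcal L=\emptyset$, and apply ENTER to the root.

**Step 2.** Find a node of $\mathcal L$ with the least $\mu$. If $\mu\ge f_r-\epsilon$, stop.

**Step 3.** Remove this node from $\mathcal L$. Choose the first block with the largest $\rho_i/\sqrt{b_i}$, and split $C_i$ by the CAP rule. The children have radius $q_i\rho_i$ in this block and are unchanged in the others.

**Step 4.** Apply ENTER to each child and return to Step 2.

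For a level $\lambda$, define

$$r(x)=\max\left\{\frac{f(x)-\lambda}{\ell_1},\ \frac{\phi(x)}{\ell_2},\ \rho_*\right\},\qquad d(x)=\operatorname{dist}(x,P),$$

$$I(\lambda)=\frac1{v_n}\int_P\frac{dx}{r(x)^n},\qquad I'(\lambda)=\frac1{v_n}\int_{0<d(x)\le\rho_0}\frac{dx}{\max\{r(x),d(x)\}^n}. \tag{16}$$

The second integral is a boundary term. If $X^{\delta_0}\subseteq P$ for a fixed $\delta_0>0$, then $r\ge\delta_0/\ell_2$ outside $P$. In that case $I'$ is bounded independently of $\lambda$, $\epsilon$ and $\delta$.

**Theorem 4.** *There is an absolute constant $b_0$ such that, for $b_0\le b\le n$, the algorithm CUT always stops with an $\epsilon,\delta$-optimal solution of (1). The expected number of evaluation points is at most*

$$1+\exp(nb^{-1/4})\bigl(I(\lambda)+I'(\lambda)\bigr),\qquad \lambda=\min\{f_*,\,f_0-\epsilon\}. \tag{17}$$

**Proof.** A node containing a global minimizer $x_*$ satisfies $\phi(c)\le\ell_2\rho$ and $\mu\le f_*$. So at Step 2 the list always contains such a node, and $f_r\le f_*+\epsilon$ on stopping. It also follows that every node that is split has $\mu\le\lambda$.

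A listed node with $\rho\le\rho_*$ has $\phi(c)\le\delta$. Hence $f_r\le f(c)$ and $\mu\ge f_r-\epsilon$, so this node is never split. The algorithm therefore stops, and every split node satisfies

$$\rho\ge\max\{r(c),d(c)\}. \tag{18}$$

The choice of block in Step 3 depends only on the depth. Thus all nodes of a given depth have the same nonrandom radii $\rho_i$. This choice also maintains the inequalities

$$\rho_i/\sqrt{b_i}\ \ge\ q_i\max_l\rho_l/\sqrt{b_l}\ \ge\ q_i\rho/\sqrt n. \tag{19}$$

In block $i$, the sets $C_i$ are intersections of $P_i$ with pieces of a scaled and shifted copy of the tree in Theorem 3. The shift is independent of the tree. Its probability density is at most $(1-1/(2b))^{-b_i}\le4$ times the reciprocal volume of the root ball.

By (12) and the independence of the blocks, the expected number of node centers of a given depth per unit volume is at most

$$\prod_i\frac{4\exp(3b_i^{0.7})}{v_{b_i}\rho_i^{b_i}}\le\frac1{v_n\rho^n}\prod_i12\sqrt{b_i}\,q_i^{-b_i}\exp(3b_i^{0.7})\le\frac{\exp(4nb^{-0.3})}{v_n\rho^n}. \tag{20}$$

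The first inequality uses (3) and (19). The second uses $q_i^{-b_i}\le\exp(b_i^{2/3})$.

From one depth to the next, $\rho^2$ decreases by

$$(1-q_i^2)\rho_i^2\ge\frac{\alpha_i^2b_i}{2n}\rho^2\ge\frac{2\rho^2}n.$$

So $\rho^n$ decreases by a factor of at least $e$. For any $t>0$, the sum of $\rho^{-n}$ over the depths with $\rho\ge t$ is therefore at most $2t^{-n}$.

Integrate (20) over the centers permitted by (18), and sum over the depths. The expected number of split nodes is at most $2\exp(4nb^{-0.3})(I+I')$. Each split causes at most $\max K_i\le\frac12\exp(b^{0.7})$ evaluations. Finally, $b^{0.7}\le nb^{-0.3}$ and $5b^{-0.3}\le b^{-1/4}$ for large $b$. This proves (17). ∎

For large $n$, take $b=\lceil\ln n/\ln\ln n\rceil$. The factor in (17) is then $e^{o(n)}$, and the sets $U$ are built in $n^{O(1)}$ expected operations.

A split tests at most $2K_i=n^{o(1)}$ polytopes for nonempty interior. Each test is a linear program with at most $2b+1$ variables and $n^{o(1)}\ln(2+\rho_0/\rho_*)$ constraints. In real arithmetic, with exact sampling and with these programs as subroutines, the work per evaluation is polynomial in $n$ and $\ln(2+\rho_0/\rho_*)$.

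It remains to compare (17) with other coverings. Assign to a covering the number

$$\kappa=\begin{cases}1&\text{for arbitrary sets,}\\ \beta_n&\text{for boxes,}\\ \frac15e^{n/(40k)}&\text{for polytopes with at most }ne^k\text{ facets},\ k\ge3.\end{cases}$$

By (2), the definition of $\beta_n$, and Lemma 1, in each case

$$\operatorname{vol}S_i\le v_nr(x_i)^n/\kappa. \tag{21}$$

**Theorem 5.** *The following assertions hold.*

*1. If $f$ and $\phi$ are Lipschitz with constants $\theta\ell_1$ and $\theta\ell_2$, where $\theta<1$, then every covering at level $\lambda$ has at least $\kappa(1-\theta)^nI(\lambda)$ sets.*

*2. Suppose instead that $f\in C^1$ and that $\phi<0$ at all global minimizers of (1). Fix the problem and $\delta$, let $\epsilon\to0$, and put $I_\epsilon=I(f_*-\epsilon)$. Then every covering at level $f_*-\epsilon$ has at least $(1-o(1))\kappa I_\epsilon$ sets. For $b_0\le b\le n$, the algorithm CUT without an initial record uses, in expectation, at most $(1+o(1))\exp(nb^{-1/4})I_\epsilon$ evaluation points.*

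**Proof.** 1. The function $r$ is $\theta$-Lipschitz, so $r\ge(1-\theta)r(x_i)$ on $S_i$. By (21), each set contributes at most $(1-\theta)^{-n}/\kappa$ to $I(\lambda)$.

2. Let $r$ correspond to $\lambda=f_*-\epsilon$, and let $V_s$ be the closed $s$-neighborhood of the set of global minimizers. Fix $\theta\in(0,1/3)$. Choose $s$ so that $\phi<0$ and $\|\nabla f\|\le\theta\ell_1$ on $V_{3s}$. For small $\epsilon$, we have $\rho_*=\epsilon/\ell_1$, and $r=(f-f_*+\epsilon)/\ell_1<2s$ on $V_{3s}$. We claim that

$$x\in V_s,\quad \|x-c\|\le r(c)\quad\Longrightarrow\quad c\in V_{3s},\quad r(x)\ge(1-\theta)r(c). \tag{22}$$

Suppose that $\|x-c\|>2s$, and take the point $y\in[x,c]$ at distance $2s$ from $x$. Since $r$ is 1-Lipschitz,

$$r(c)\le r(y)+\|x-c\|-2s<\|x-c\|,$$

which is a contradiction. So $[x,c]\subseteq V_{3s}$, and the gradient bound gives (22).

A minimizer $x_*$ is interior to $P$, and $r(x)\le\|x-x_*\|+\epsilon/\ell_1$. Hence $I_\epsilon\to\infty$. On $P\setminus V_s$, compactness bounds $r$ away from zero uniformly in $\epsilon$. Thus $V_s$ carries the fraction $1-o(1)$ of $I_\epsilon$. By (21) and (22), every covering has at least $(1-o(1))\kappa(1-\theta)^nI_\epsilon$ sets.

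Now suppose that CUT splits a node with $\mu\ge f_*-\epsilon$. A listed node containing $x_*$ has a lower bound at least as large. Its center $c$ and radius $\rho$ therefore satisfy $\|x_*-c\|\le\rho\le r(c)$. By (22), $c$ is feasible and

$$f_r\le f(c)\le f_*+\frac{\theta\epsilon}{1-\theta}.$$

Since the algorithm did not stop, $\mu<f_r-\epsilon\le\lambda'$, where $\lambda'=f_*-(1-2\theta)\epsilon$.

Thus every split node has $\mu\le\lambda'$, and the proof of Theorem 4 applies with $\lambda'$ in place of $\lambda$. The corresponding radius function is at least $r-2\theta\rho_*\ge(1-2\theta)r$. So $I(\lambda')\le(1-2\theta)^{-n}I_\epsilon$, while $I'$ stays bounded. Letting $\epsilon\to0$ and then $\theta\to0$ proves both estimates. ∎

The first assertion also allows active constraints and nonsmooth functions. Suppose that both Lipschitz constants are overestimated at least twofold, that an initial record with $f_0\le f_*+\epsilon$ is given, and that $I\ge\max\{1,I'\}$ at level $f_0-\epsilon$. Then every covering by boxes at that level has at least $\beta_n2^{-n}I$ sets. For large $n$ and the above choice of $b$, this exceeds the bound (17) by a factor of at least $1.03^n$.

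For a single radius, the gain is explicit at moderate dimensions, as the table shows.

**Densities of partitions for various $n$**

| $n$ | Least density for boxes, $\beta_n$ | Upper bound (6) for oblique cuts |
|---|---|---|
| 20 | $2.5\cdot10^{5}$ | $1.5\cdot10^{8}$ |
| 40 | $3.6\cdot10^{11}$ | $5.2\cdot10^{9}$ |
| 60 | $5.9\cdot10^{17}$ | $4.1\cdot10^{10}$ |
| 100 | $1.9\cdot10^{30}$ | $5.6\cdot10^{11}$ |

The constant $b_0$ produced by our proof is very large, so Theorem 4 is an asymptotic result and makes no claim about computations in small dimensions. The integral $I$ itself may still be exponential in $n$; only the additional factor caused by boxes is removed. Integer variables are covered by Theorem 1 but not by the analysis of CUT. Whether the factor $\ln k$ in (7) is necessary remains open.
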